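\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Nested Multilevel Newton:\\ Random Coarse Levels as Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Far from the minimizer, multilevel Newton methods are often observed to need fewer iterations than Newton's method, although they use less curvature information. We prove such an advantage for nested hierarchies of Gaussian subspaces, by showing that the choice of a level acts as the choice of a regularization parameter. Our method climbs the hierarchy with unregularized coarse Newton steps until the Armijo test fails or a look-ahead test succeeds. On generalized linear models, including logistic and Poisson regression, it attains the global rates of the full-space gradient-regularized Newton method up to logarithmic factors. For logistic and Poisson regression, the expected dimension of the selected level is at most a constant times the effective dimension of the Hessian at the scale of the remaining error, plus a logarithm, and the final convergence is quadratic. On the same class, Newton's method with exact line search can need exponentially more iterations, and our one-step guarantee fails if any level is removed.
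\end{abstract}

\noindent\textbf{Key words.} Newton's method, multilevel methods, random subspaces, implicit regularization, global convergence rates, effective dimension.

\noindent\textbf{MSC codes.} 90C25, 49M15, 65K05, 60B20

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is three times continuously differentiable, has a positive definite Hessian everywhere, and attains its minimum at a point $x^*$. The examples to keep in mind are logistic and Poisson regression.

Far from $x^*$, Newton's method with a line search can be surprisingly slow. Tsipinakis, Parpas and Voigt \cite{TPV} report regression problems on which it stalls during a long first phase, while multilevel methods, which take Newton steps in subspaces, progress quickly. The advantage appears in the number of iterations, and not only in the running time. The available global bounds do not explain this, because they treat the restriction to a subspace as a loss and charge a factor for it.

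The adaptive method of \cite{TPV} selects its level by a look-ahead test, and this gives it a local quadratic rate. The size of the selected level, and hence the cost of an iteration, is left open there. These two gaps lead to our question:
\begin{center}
\emph{Can the restriction to subspaces make Newton's method provably faster,\\ and how large must the subspaces be at each stage of the minimization?}
\end{center}

\subsection*{Nested Multilevel Newton Method}
We answer this question for a Nested Multilevel (NML) Newton method. At each iteration it draws Gaussian vectors $z_1,z_2,\ldots$ one at a time, and level $j$ is the span of the first $j$ of them. The method computes the ordinary coarse Newton step on each level in turn. It stops climbing when a look-ahead test holds, or when the unit step first fails the Armijo test. It uses neither a regularization term nor a trust region.

The mechanism is as follows. The Newton direction can be dominated by directions of very small curvature, and the line search then shortens its useful components together with the harmful ones. Regularized methods prevent this by replacing the Hessian $H$ with $H+\rho I$. We show that for every $H$ and every $\rho$, with constant probability, some level of the random hierarchy does the same job. The Armijo test finds this level, or one that is just as useful.

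\subsection*{Related Work}
Logistic and Poisson losses are quasi-self-concordant \cite{Bach}. Let $M$ be the corresponding constant and $D$ the radius of the initial sublevel set. The bound for damped Newton in \cite{KSJ} is $e^{O(MD)}\log(1/\varepsilon)$ iterations. Trust regions \cite{CMTV,KSJ} and gradient regularization \cite{Doikov} reduce this to $O(MD\log(1/\varepsilon))$, and acceleration improves the exponent of $MD$ to $2/3$ \cite{Ball,Doikov}. Gradient regularization also adapts to Lipschitz second or third derivatives, with rates $O(k^{-2})$ and $O(k^{-3})$ \cite{DMN}. These methods work in the full space. The sketching methods of \cite{LWP,MBR} have costs governed by an effective dimension, but they approximate full-space steps for explicitly regularized problems.

For Newton steps in subspaces of dimension $s$, the classical multilevel analysis is in \cite{HKP}. The rate of Randomized Subspace Newton (RSN) \cite{RSN} contains a factor that is at most $s/n$. It also contains a relative condition number, for which quasi-self-concordance gives only $e^{O(MD)}$. The sublinear rates in \cite{SSCN,Hanzely} carry powers of $n/s$. Closest to our global results are the $O(k^{-2})$ rates of \cite{TP,TV} for multilevel methods with explicit gradient regularization. The deterministic method of \cite{TP} returns to the fine level whenever its test fails. We are not aware of an earlier bound on the level selected by a look-ahead test.

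It is known that a sketched inverse resembles $(H+\rho I)^{-1}$. This holds exactly in expectation for determinantal sampling \cite{MDK}, approximately in expectation for Gaussian sketches \cite{DLLM,DR}, and asymptotically in high dimension \cite{LeJeune}. We borrow the leave-one-out use of the Sherman--Morrison formula from this literature. To globalize Newton's method we need a different kind of statement. It must control the length of a single realized step, at all levels at once, and for spectra with arbitrary gaps, where the sketched inverse does not concentrate. Finally, stopping along nested subspaces is the idea behind truncated conjugate gradients \cite{Steihaug}. There the subspaces are built from the gradient and the Hessian, whereas ours are independent of $f$.

\subsection*{Contributions}
\begin{enumerate}
\item We prove that a nested Gaussian hierarchy regularizes the Newton step at every scale and for every spectrum (Theorem~\ref{thm:hierarchy}). As a result, one iteration achieves in expectation, up to a logarithmic factor, the decrease obtained by minimizing $f$ exactly over a ball of radius $1/M$ in $\R^n$ (Theorem~\ref{thm:step}). This gives the complexity $\widetilde O((1+MD)\log(1/\varepsilon))$ for logistic and Poisson regression. It also gives $\widetilde O(\varepsilon^{-1/2})$ and $\widetilde O(\varepsilon^{-1/3})$ for generalized linear models with Lipschitz second and third derivatives (Theorem~\ref{thm:global}). No problem constant has to be known.
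\item For quasi-self-concordant models with known $M$, we bound the expected selected level by an effective dimension (Theorem~\ref{thm:level}). The local quadratic rate is retained (Theorem~\ref{thm:local}), and we obtain the total cost on low-rank problems (Corollary~\ref{cor:total}).
\item Two examples show that the hierarchy is responsible for these results. Newton's method with exact line search can need $e^{\Omega(MD)}$ iterations (Proposition~\ref{prop:newton}). Moreover, for each $j$ there is a problem on which only level $j$ makes progress (Proposition~\ref{prop:levels}).
\end{enumerate}

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_x^2=u^\top\nabla^2f(x)u$, and
\[
\Delta(x)=f(x)-f(x^*),\qquad D=\max\{\|x-x^*\|: f(x)\le f(x_0)\}.
\]
When a point $x$ is fixed, we put $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\Err(h)=f(x+h)-f(x)-g^\top h$. The Newton decrement is $\lambda(x)=(g^\top H^{-1}g)^{1/2}$.

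\subsection{The Function Class}\label{sec:class}
\begin{assumption}\label{ass}
There are $M>0$, $\eta\ge0$ and vectors $a_1,\ldots,a_m$ with $\|a_i\|\le M$ such that, with $\nu(v)=\max_i|a_i^\top v|$,
\[
|D^3f(x)[u,u,v]|\le \nu(v)\big(\|u\|_x^2+\eta\,\nu(u)^2\big)\qquad\text{for all }x,u,v\in\R^n.
\]
\end{assumption}

This covers the following cases, to each of which a convex quadratic may be added.
\begin{enumerate}
\item[(E1)] Let $f(x)=\sum_i\phi_i(a_i^\top x)$ with $|\phi_i'''|\le\phi_i''$. Then $\eta=0$. For logistic and Poisson regression, $M$ is the largest norm of a feature vector. A pseudo-Huber term $(\gamma^2+x_l^2)^{1/2}$, as used in \cite{TPV}, adds the vector $\frac{3}{2\gamma}e_l$ to the list.
\item[(E2)] Let $f(x)=\sum_i\phi_i(b_i^\top x)$ with $\|b_i\|\le1$ and $\phi_i$ convex. Let $p\in\{2,3\}$, and let the Lipschitz constants of the derivatives $\phi_i^{(p)}$ sum to at most $L_p>0$. Then the assumption holds for \emph{every} $M>0$, with $a_i=Mb_i$ and $\eta=L_pM^{-p-1}$. This is immediate for $p=2$. If $\phi'''$ is $L$-Lipschitz, then $\phi''(s\pm1/M)\ge0$ gives $|\phi'''(s)|\le M\phi''(s)+L/(2M)$, which proves it for $p=3$.
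\item[(E3)] A $\frac12$-net $\{b_i\}$ of the unit sphere with at most $5^n$ points satisfies $\|v\|\le2\max_i|b_i^\top v|$. Hence functions that are quasi-self-concordant, or have a Lipschitz Hessian, in the Euclidean norm are covered with $m\le5^n$.
\end{enumerate}

The numbers $m$ and $n$ enter our iteration bounds only through
\begin{equation}\label{eq:Lambda}
\Lambda=4\sqrt{\log(5000n^2)\,\log(5000mn)} .
\end{equation}
This factor is logarithmic in (E1) and (E2), and it is $O(\sqrt{n\log(2n)})$ in (E3). Our benchmark for one iteration is the decrease achieved by a ball minimization oracle \cite{Ball},
\begin{equation}\label{eq:delta}
\delta(x)=f(x)-\min_{\|h\|\le1/M}f(x+h)\ \ge\ \frac{\Delta(x)}{\max\{1,M\|x-x^*\|\}} .
\end{equation}
The inequality follows from convexity on the segment $[x,x^*]$. The next lemma uses the standard integration argument of \cite{Bach,Doikov}.

\begin{lemma}\label{lem:basic}
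Let Assumption~\ref{ass} hold. For all $x,h,d\in\R^n$,
\begin{align}
&\|\nabla f(x+h)-g-Hh\|\le M\big(\Err(h)+\tfrac12\eta\nu(h)^2\big),\label{eq:grad}\\
&\tfrac14\|h\|_x^2-\eta\le\Err(h)\le0.72\|h\|_x^2+0.22\,\eta\nu(h)^2\qquad\text{if }\nu(h)\le1,\label{eq:model}\\
&\delta(x)\le\|g+Hd\|/M+\|d\|_x^2+\eta.\label{eq:cert}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi(s)=\|h\|_{x+sh}^2+\eta\nu(h)^2$. By Taylor's formula, $\int_0^1(1-s)\varphi(s)\,ds=\Err(h)+\frac12\eta\nu(h)^2$. For a unit vector $v$,
\[
v^\top(\nabla f(x+h)-g-Hh)=\int_0^1(1-s)D^3f(x+sh)[h,h,v]\,ds\le M\int_0^1(1-s)\varphi(s)\,ds,
\]
which is \eqref{eq:grad}. If $\nu(h)\le1$, then $|\varphi'|\le\varphi$, so $e^{-s}\varphi(0)\le\varphi(s)\le e^s\varphi(0)$. Thus $\int_0^1(1-s)\varphi(s)\,ds$ lies between $\varphi(0)/e$ and $(e-2)\varphi(0)$, and \eqref{eq:model} follows. Finally, if $\|h\|\le1/M$, then $\nu(h)\le1$ and
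\[
f(x)-f(x+h)\le-(g+Hd)^\top h+d^\top Hh-\tfrac14\|h\|_x^2+\eta .
\]
Since $d^\top Hh\le\|d\|_x^2+\frac14\|h\|_x^2$, this gives \eqref{eq:cert}.
\end{proof}

\subsection{Two Probabilistic Tools}
\begin{lemma}\label{lem:forms}
Let $X\succeq0$, and let $\zeta$ have independent entries that are all standard Gaussian or all uniform signs. Then, for $s>0$,
\[
\Prob(\zeta^\top X\zeta>s\tr X)\le\sqrt2\,e^{-s/4},\qquad
\Prob(\zeta^\top X\zeta\ge\tfrac12\tr X)\ge\tfrac1{12}.
\]
\end{lemma}
\begin{proof}
We may assume $\tr X=1$. For a standard Gaussian vector $z$, Jensen's inequality in the eigenbasis of $X$ gives $\E e^{z^\top Xz/4}\le\sqrt2$. For signs, we have $\E e^{\zeta^\top X\zeta/4}=\E e^{\zeta^\top X^{1/2}z/\sqrt2}\le\E e^{z^\top Xz/4}$, with $z$ independent of $\zeta$. Markov's inequality gives the first bound. In both cases $\zeta^\top X\zeta$ has mean $1$ and second moment at most $1+2\tr X^2\le3$. The second bound is then the Paley--Zygmund inequality.
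\end{proof}

\begin{lemma}[{\cite[Theorem 10.5 and its proof]{HMT}}]\label{lem:HMT}
Let $H\succeq0$ have eigenvalues $h_1\ge\cdots\ge h_n$, and let $s\ge2$ be an integer with $2s+1\le n$. Let $\Omega$ be a standard Gaussian $n\times(2s+1)$ matrix, and let $\Pi$ be the orthogonal projector onto the range of $H^{1/2}\Omega$. Then $\E\|(I-\Pi)H^{1/2}\|_F^2\le2\sum_{l>s}h_l$.
\end{lemma}

\section{A Nested Newton-type Multilevel Method}
Fix $x$. Let $Z=[z_1,\ldots,z_n]$ be a standard Gaussian $n\times n$ matrix, and let $Z_j=[z_1,\ldots,z_j]$. The prolongation $P_j$ has orthonormal columns that span the range of $Z_j$, and the restriction is $R_j=P_j^\top$. Thus the levels are coordinate subspaces in a randomly rotated basis. Put $B_0=0$ and
\[
B_j=P_j(R_jHP_j)^{-1}R_j=Z_j(Z_j^\top HZ_j)^{-1}Z_j^\top .
\]
The coarse direction, its decrement, its residual and its length are
\[
d_j=-B_jg,\qquad \lambda_j^2=g^\top B_jg=\|d_j\|_x^2,\qquad r_j=g+Hd_j,\qquad \nu_j=\nu(d_j).
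\]
We have $R_jr_j=0$, and $d_n$ is the Newton direction.

The matrix $H^{1/2}B_jH^{1/2}$ is the orthogonal projector onto the range of $H^{1/2}Z_j$. Hence $B_j$ increases with $j$ up to $H^{-1}$, and $S_j=H-HB_jH\succeq0$ decreases. Gram--Schmidt orthogonalization in the $H$-inner product gives $B_{j+1}=B_j+vv^\top/(v^\top Hv)$ with $v=(I-B_jH)z_{j+1}$. Therefore
\begin{equation}\label{eq:increment}
\lambda_{j+1}^2-\lambda_j^2=\frac{(r_j^\top z_{j+1})^2}{z_{j+1}^\top S_jz_{j+1}} .
\end{equation}

The method uses two tests. The first is the Armijo test
\begin{equation}\label{eq:armijo}
f(x+td_j)\le f(x)-\tfrac14t\lambda_j^2,\qquad\text{that is,}\qquad\Err(td_j)\le\tfrac34t\lambda_j^2 .
\end{equation}
The second is the look-ahead test
\begin{equation}\label{eq:look}
\sigma\|\nabla f(x+d_j)\|\le\max\big\{\|R_j\nabla f(x+d_j)\|,\ \kappa\lambda_j^2\big\},
\end{equation}
with parameters $\sigma\in(0,\frac12]$ and $\kappa\ge0$. For $\kappa=0$ this is the test of \cite{TPV}, and it involves no problem constant. The choice $\kappa=M$ is needed only for our bound on the level.

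\begin{algorithm}[ht]
\caption{Nested Multilevel Newton method (\textsc{NML--Newton})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^n$, $\sigma\in(0,\frac12]$, $\kappa\ge0$
\FOR{$k=0,1,\ldots$}
\FOR{$j=1,\ldots,n$}
\STATE Draw a fresh $z_j\sim\mathcal N(0,I_n)$ and compute $d_j$ at $x=x_k$.
\STATE Let $t_j$ be the largest $t\in\{1,\frac12,\frac14,\ldots\}$ that satisfies \eqref{eq:armijo}.
\IF{$t_j<1$}
\STATE Let $x_{k+1}$ be whichever of $x_k+t_jd_j$ and $x_k+d_{j-1}$ has the smaller value of $f$, and leave the inner loop.
\ELSIF{\eqref{eq:look} holds}
\STATE Set $x_{k+1}=x_k+d_j$ and leave the inner loop.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $R_n$ is orthogonal, \eqref{eq:look} holds for $j=n$. The inner loop of Algorithm~\ref{alg} therefore stops at some level, which we call $j^*$. Passing from level $j-1$ to level $j$ takes one Hessian-vector product, one function value, one gradient and $O(nj)$ arithmetic operations. Backtracking occurs at level $j^*$ only.

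\begin{lemma}\label{lem:tests}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $t\in(0,1]$ violates \eqref{eq:armijo}, then $t\nu_j>1$ or $8\eta t\nu_j^2>\lambda_j^2$.
\item[(ii)] If $t=1$ satisfies \eqref{eq:armijo} and $2\eta\nu_j^2\le\lambda_j^2$, then $\|\nabla f(x+d_j)-r_j\|\le M\lambda_j^2$. If in addition \eqref{eq:look} holds with $\kappa\le M$, then $\sigma\|\nabla f(x+d_j)\|\le M\lambda_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $t\nu_j\le1$, then \eqref{eq:model} gives $0.75\,t\lambda_j^2<0.72\,t\lambda_j^2+0.22\,\eta t^2\nu_j^2$. This implies the second alternative.

(ii) The first claim follows from \eqref{eq:grad} and $\Err(d_j)\le\frac34\lambda_j^2$. Since $R_jr_j=0$ and $\|R_j\|=1$, it implies $\|R_j\nabla f(x+d_j)\|\le M\lambda_j^2$, and the second claim follows.
\end{proof}

\section{Convergence Analysis}
We first prove a result on random hierarchies that does not involve $f$. We then derive the global rates, the size of the selected level, and the local rate. In this section $c$ and $C$ denote positive constants that depend only on $\sigma$.

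\subsection{The Hierarchy as a Regularization Path}
Fix $H\succ0$, $g\ne0$, $\rho>0$ and vectors $a_1,\ldots,a_m$ of norm at most $M$. The squared decrement of the regularized Newton step is
\[
q=g^\top(H+\rho I)^{-1}g .
\]
At level $j$, the role of $1/\rho$ is played by the random number
\[
T_j=\tr\,(Z_j^\top HZ_j)^{-1},\qquad T_0=0 .
\]
The sequence $T_j$ is strictly increasing, by \eqref{eq:block} below, but it can jump by an arbitrarily large factor at a spectral gap. We therefore interpolate. Define $J\in\{1,\ldots,n\}$, $\tau\in(0,1]$ and $\bar B$ by
\begin{equation}\label{eq:J}
(1-\tau)T_{J-1}+\tau T_J=\min\{1/\rho,T_n\},\qquad \bar B=(1-\tau)B_{J-1}+\tau B_J .
\end{equation}

\begin{lemma}\label{lem:twosided}
\begin{enumerate}
\item[(i)] With probability at least $1-2\sqrt2/5000$, we have $a_i^\top B_ja_i\le\Lambda^2M^2T_j$ for all $i$ and $j$.
\item[(ii)] With probability at least $1/288$, we have $g^\top\bar Bg\ge q/96$.
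\end{enumerate}
\end{lemma}
\begin{proof}
By rotation invariance we may assume $H=\diag(h_1,\ldots,h_n)$. Let $\xi_l^\top$ be the $l$-th row of $Z$, and let $W=Z^\top HZ=\sum_lh_l\xi_l\xi_l^\top$.

\emph{Step 1: a continuous path of inverses.} Let $X\succeq0$ be an $n\times n$ matrix whose leading block of order $n-1$ is positive definite. For $1\le j\le n$ and $s\ge0$, let $X^{[j,s]}$ be the inverse of the leading $j\times j$ block of $X+se_je_j^\top$, padded with zeros to size $n\times n$. We exclude $(j,s)=(n,0)$ if $X$ is singular, and we put $X^{[0,0]}=0$. Block inversion gives
\begin{equation}\label{eq:block}
X^{[j,s]}=X^{[j-1,0]}+\frac{v_jv_j^\top}{\pi_j+s},
\end{equation}
where the vector $v_j\ne0$ and the Schur complement $\pi_j\ge0$ do not depend on $s$. Moreover, $\pi_j=0$ exactly when $j=n$ and $X$ is singular.

Let $j$ increase and, for each $j$, let $s$ decrease from $\infty$ to $0$. By \eqref{eq:block}, the matrices $X^{[j,s]}$ trace a continuous path that starts at $0$, increases in the order $\preceq$, and has strictly increasing trace. If $X$ is singular, the trace takes every positive value.

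For $X=W$, the path is the polygon through the matrices $V_j=W^{[j,0]}$. We have $B_j=ZV_jZ^\top$ and $T_j=\tr V_j$. Also $\bar B=Z\bar VZ^\top$, where $\bar V$ is the last point of the polygon with trace at most $1/\rho$.

\emph{Step 2: removing one row.} Fix $l$ and let $W'=W-h_l\xi_l\xi_l^\top$. This matrix is independent of $\xi_l$. Almost surely it is singular and its leading block of order $n-1$ is positive definite. For any admissible $(j,s)$, put
\[
V'=(W')^{[j,s]},\qquad V=W^{[j,s]},\qquad w=\xi_l^\top V'\xi_l .
\]
The Sherman--Morrison formula gives $V=V'-h_lV'\xi_l\xi_l^\top V'/(1+h_lw)$. Since $\|V'\xi_l\|^2\le w\tr V'$, we obtain
\begin{equation}\label{eq:SM}
\xi_l^\top V\xi_l=\frac{w}{1+h_lw},\qquad \frac{\tr V'}{1+h_lw}\le\tr V\le\tr V' .
\end{equation}

\emph{Step 3: diagonal entries.} The denominators in \eqref{eq:SM} cancel in the ratio, so
\[
\frac{\xi_l^\top V\xi_l}{\tr V}\le\xi_l^\top\frac{V'}{\tr V'}\,\xi_l .
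\]
Fix $j$ and let $s\downarrow0$. By \eqref{eq:block}, $V'/\tr V'$ converges to a positive semidefinite matrix of trace one that depends only on $W'$. Lemma~\ref{lem:forms} then gives, for $s_1>0$,
\begin{equation}\label{eq:diagup}
\Prob\big((B_j)_{ll}>s_1T_j\big)\le\sqrt2\,e^{-s_1/4}.
\end{equation}

For a lower bound, choose $(j,s)$ as a function of $W'$ so that $\tr V'=1/\rho$. By \eqref{eq:SM}, $V$ is then a point of the polygon with trace at most $1/\rho$. Hence $V\preceq\bar V$, and $\bar B_{ll}\ge w/(1+h_lw)$. Since $V'$ is independent of $\xi_l$, Lemma~\ref{lem:forms} gives $w\ge1/(2\rho)$ with probability at least $1/12$. Thus the event
\begin{equation}\label{eq:diaglow}
A_l=\Big\{\bar B_{ll}\ge\frac1{2(h_l+\rho)}\Big\}\qquad\text{satisfies}\qquad\Prob(A_l)\ge\tfrac1{12}.
\end{equation}

\emph{Step 4: general vectors.} Let $\Sigma=\diag(\zeta)$, where $\zeta$ is a vector of uniform signs independent of $Z$. The matrix $\Sigma Z$ has the same law as $Z$ and gives the same $W$, hence the same $T_j$, $J$ and $\tau$. Replacing $Z$ by $\Sigma Z$ changes each $B\in\{B_1,\ldots,B_n,\bar B\}$ into $\Sigma B\Sigma$, which has the same diagonal. For a fixed vector $a$, the number $a^\top\Sigma B\Sigma a$ is a positive semidefinite quadratic form in $\zeta$ with trace $\sum_la_l^2B_{ll}$. We apply Lemma~\ref{lem:forms} to this form, conditionally on $Z$.

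For (i), let $s_1=4\log(5000n^2)$ and $s_2=4\log(5000mn)$. By \eqref{eq:diagup} and a union bound, $(B_j)_{ll}\le s_1T_j$ for all $j$ and $l$, except with probability $\sqrt2/5000$. Likewise, $a_i^\top B_ja_i\le s_2\sum_l(a_i)_l^2(B_j)_{ll}$ for all $i$ and $j$, except with probability $\sqrt2/5000$. Since $s_1s_2=\Lambda^2$, this proves (i).

For (ii), let $Y=q^{-1}\sum_lg_l^2(h_l+\rho)^{-1}\mathbf 1_{A_l}$. Then $0\le Y\le1$, and $\E Y\ge1/12$ by \eqref{eq:diaglow}. Hence $Y\ge1/24$ with probability at least $1/24$, and on this event $\sum_lg_l^2\bar B_{ll}\ge q/48$. Given such a $Z$, we have $g^\top\Sigma\bar B\Sigma g\ge q/96$ with probability at least $1/12$.
\end{proof}

The lemma does not assert that $T_j$ concentrates. Both bounds are relative to the realized values of $T_j$, and this is why no assumption on the spectrum is needed.

\begin{theorem}\label{thm:hierarchy}
With probability at least $1/400$, every level $j\in\{1,\ldots,n\}$ satisfies at least one of the following:
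\begin{enumerate}
\item[(a)] $\rho\,\nu_j^2\le\Lambda^2M^2\lambda_j^2$;
\item[(b)] $\lambda_{j-1}^2\ge q/200$;
\item[(c)] $\lambda_j^2\ge q/200$ and $\rho q\,\nu_j^2\le200\,\Lambda^2M^2\lambda_j^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both events of Lemma~\ref{lem:twosided} occur with probability at least $1/288-2\sqrt2/5000>1/400$. Assume that they do. The Cauchy--Schwarz inequality for $B_j$ gives
\begin{equation}\label{eq:CS}
\nu_j^2=\max_i(a_i^\top B_jg)^2\le\Lambda^2M^2T_j\lambda_j^2 .
\end{equation}
If $j<J$, then $T_j\le1/\rho$, and (a) holds. If $j>J$, then $\lambda_{j-1}^2\ge g^\top\bar Bg\ge q/96$, and (b) holds. Let $j=J$ and suppose that (b) fails. Then $\tau\lambda_J^2\ge q/96-q/200\ge q/200$, while $\tau T_J\le1/\rho$ by \eqref{eq:J}. Hence $T_J\le200\lambda_J^2/(\rho q)$, and \eqref{eq:CS} gives (c).
\end{proof}

In case (a) the coarse step is short relative to its decrement, as a regularized step would be. In case (b) the previous level already has a large decrement. In case (c) the step may be far too long, but it points in a steep direction, so that backtracking repairs it.

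\subsection{Global Convergence}
\begin{theorem}\label{thm:step}
Let Assumption~\ref{ass} hold with $\kappa\le M$, and let $\delta(x)\ge8\Lambda\eta$. Let $x^+$ be the result of one iteration of Algorithm~\ref{alg} from $x$. Then $f(x^+)\le f(x)$ always, and with probability at least $1/400$,
\[
f(x)-f(x^+)\ge c\,\delta(x)/\Lambda .
\]
\end{theorem}
\begin{proof}
Monotonicity follows from \eqref{eq:armijo}. Write $\delta=\delta(x)$, which we may assume to be positive, and put
\[
\theta=\delta/\Lambda,\qquad\rho=\Lambda M^2\delta .
\]
Then $8\eta\le\theta\le\delta$. The vector $d=-(H+\rho I)^{-1}g$ satisfies $g+Hd=-\rho d$ and $q=\|d\|_x^2+\rho\|d\|^2$. Thus \eqref{eq:cert} gives $\delta/2\le\sqrt{\rho q}/M+q$. If $q<\theta/16$, the right-hand side is less than $\delta/4+\delta/16$. Therefore $q\ge\theta/16$.

Regard all of $Z$ as drawn in advance, and work on the event of Theorem~\ref{thm:hierarchy}. Its conclusion holds for all levels, and in particular for $j=j^*$. With $c_0=1/3200$, the three cases imply
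\[
\text{(a) }\ \theta\nu_j^2\le\lambda_j^2,\qquad
\text{(b) }\ \lambda_{j-1}^2\ge c_0\theta,\qquad
\text{(c) }\ \lambda_j^2\ge c_0\theta\ \text{ and }\ \lambda_j^4\ge c_0\theta^2\nu_j^2 .
\]

\emph{Suppose that $t_j<1$.} Then $t=2t_j\le1$ violates \eqref{eq:armijo}. By Lemma~\ref{lem:tests}(i),
\begin{equation}\label{eq:alt}
t\nu_j>1\qquad\text{or}\qquad t\theta\nu_j^2>\lambda_j^2 .
\end{equation}
The unit step satisfied \eqref{eq:armijo} at level $j-1$, trivially so if $j=1$. Hence
\[
f(x)-f(x^+)\ge\max\{t\lambda_j^2/8,\ \lambda_{j-1}^2/4\}.
\]
This settles case (b). In case (a) the second alternative in \eqref{eq:alt} is impossible, so $t\lambda_j^2\ge t\theta\nu_j^2\ge\theta(t\nu_j)^2>\theta$. In case (c) the first alternative gives $t\lambda_j^2\ge\sqrt{c_0}\,\theta\,t\nu_j>c_0\theta$, and the second gives $t\lambda_j^2>\lambda_j^4/(\theta\nu_j^2)\ge c_0\theta$. In all cases the decrease is at least $c_0\theta/8$.

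\emph{Suppose that $t_j=1$ and \eqref{eq:look} holds.} The decrease is at least $\lambda_j^2/4$. This settles cases (b) and (c), because $\lambda_j\ge\lambda_{j-1}$. In case (a) we have $8\eta\nu_j^2\le\lambda_j^2$, so Lemma~\ref{lem:tests}(ii) gives $\|r_j\|\le(1+1/\sigma)M\lambda_j^2$. Then \eqref{eq:cert} with $d=d_j$ yields $\delta/2\le(2+1/\sigma)\lambda_j^2\le2\lambda_j^2/\sigma$. The decrease is therefore at least $\sigma\delta/16$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $(x_k)$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass} holds with $\eta=0$, and $0\le\kappa\le M$, then
\[
\E\,\Delta(x_k)\le\Big(1-\frac{c}{\Lambda(1+MD)}\Big)^k\Delta(x_0).
\]
\item[(ii)] Let $\kappa=0$ and $p\in\{2,3\}$. Suppose, as in (E2), that for every $M>0$ Assumption~\ref{ass} holds with $m$ vectors and $\eta=L_pM^{-p-1}$. Then, for $0<\varepsilon\le\Delta(x_0)$, the expected number of iterations until $\Delta(x_k)\le\varepsilon$ is at most
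\[
C\Lambda\Big[\Big(\frac{\Lambda L_pD^{p+1}}{\varepsilon}\Big)^{1/p}+\log\frac{2\Delta(x_0)}{\varepsilon}\Big].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By monotonicity, $\|x_k-x^*\|\le D$ for all $k$. Part (i) follows from Theorem~\ref{thm:step} and \eqref{eq:delta} by taking expectations.

For (ii), the algorithm does not depend on $M$, so we may choose $M$ separately at each iterate. With $\Delta=\Delta(x_k)>0$, take
\[
1/M=\min\big\{D,\ (\Delta/(8\Lambda L_pD))^{1/p}\big\}.
\]
Then $\delta(x_k)\ge\Delta/(MD)\ge8\Lambda\eta$. By Theorem~\ref{thm:step}, the conditional expected decrease is at least $c\Delta/(\Lambda MD)$.

The iterations that start with $\Delta(x_k)\in(b,2b]$ decrease $f$ by at most $2b$ in total. Hence, if each of them has conditional expected decrease at least $s$, then
\begin{equation}\label{eq:band}
\E\,\#\{k:\ b<\Delta(x_k)\le2b\}\le2b/s .
\end{equation}
In our case the right-hand side is at most $C\Lambda\big(1+(\Lambda L_pD^{p+1}/b)^{1/p}\big)$. Summing over $b=\varepsilon,2\varepsilon,4\varepsilon,\ldots$ below $\Delta(x_0)$ proves (ii).
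\end{proof}

\subsection{The Size of the Selected Level}
Define the effective dimension at a point $x\ne x^*$ by
\[
n_{\rm eff}(x)=\tr\big[H\,(H+M^2\delta(x)I)^{-1}\big].
\]
Eigenvalues above the threshold $M^2\delta(x)$ contribute at most one each, and smaller eigenvalues contribute in proportion to their size. By \eqref{eq:delta}, along the iterates the threshold lies between $M^2\Delta(x)/(1+MD)$ and $M^2\Delta(x)$.

\begin{theorem}\label{thm:level}
Let Assumption~\ref{ass} hold with $\eta=0$, and let $\kappa=M$. The level selected by Algorithm~\ref{alg} at $x\ne x^*$ satisfies
\[
\E\,j^*\le C\Big(n_{\rm eff}(x)+\log\frac{2\Delta(x)}{\delta(x)}\Big).
\]
If $f(x)\le f(x_0)$, the logarithm is at most $\log(2+2MD)$.
\end{theorem}
\begin{proof}
We drop the argument $x$. Put $\rho=M^2\delta$, $s=\max\{2,\lceil2n_{\rm eff}\rceil\}$ and $j_0=2s+1$. If $j_0\ge n$, there is nothing to prove, so assume $j_0<n$. At most $2n_{\rm eff}$ eigenvalues of $H$ exceed $\rho$, and the others sum to at most $2\rho n_{\rm eff}$. By Lemma~\ref{lem:HMT}, the random variable
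\[
Y=144\,\rho^{-1}\tr S_{j_0}\qquad\text{satisfies}\qquad\E Y\le576\,n_{\rm eff}.
\]

The idea is that a rejected level has a large residual, which by \eqref{eq:increment} forces the decrement to grow quickly. Let $j_0\le j<j^*$. At such a level the unit step satisfies \eqref{eq:armijo} and \eqref{eq:look} fails. Hence $\lambda_j^2\le4\Delta$ and $\|\nabla f(x+d_j)\|>2M\lambda_j^2$. Lemma~\ref{lem:tests}(ii) gives $\|r_j\|\ge M\lambda_j^2$, and then \eqref{eq:cert} gives $\delta\le2\|r_j\|/M$. In terms of the nondecreasing sequence $u_j=1+\lambda_j^2/\delta$, we have shown that
\begin{equation}\label{eq:u}
1\le u_j\le5\Delta/\delta,\qquad\|r_j\|\ge M\delta u_j/3 .
\end{equation}

Call such a level $j$ \emph{productive} if
\[
(r_j^\top z_{j+1})^2\ge\tfrac14\|r_j\|^2\qquad\text{and}\qquad z_{j+1}^\top S_jz_{j+1}\le4\tr S_j .
\]
The event $\{j<j^*\}$, the vector $r_j$ and the matrix $S_j$ are determined by $z_1,\ldots,z_j$. Given these vectors, the first inequality holds with probability more than $0.6$, and the second fails with probability at most $1/4$. So the level is productive with conditional probability at least $1/3$. If $N$ is the number of productive levels, it follows that
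\[
\E\,j^*\le j_0+\sum_{j\ge j_0}\Prob(j<j^*)\le j_0+3\,\E N .
\]

At a productive level, \eqref{eq:increment}, \eqref{eq:u} and $S_j\preceq S_{j_0}$ give
\[
u_{j+1}-u_j\ge\frac{\|r_j\|^2}{16\,\delta\tr S_{j_0}}\ge\frac{u_j^2}{Y}.
\]
Hence at most $1+2^{-l}Y$ productive levels have $u_j\in[2^l,2^{l+1})$. Summing over $0\le l\le\log_2(5\Delta/\delta)$ gives $N\le2Y+1+\log_2(5\Delta/\delta)$, and the bound follows. The last assertion is \eqref{eq:delta}.
\end{proof}

\subsection{Local Convergence and Total Cost}
The local argument follows the idea of \cite{TPV}.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass} hold with $\eta=0$, let $\kappa\le M$, and let $\nabla^2f\succeq\mu I$ with $\mu>0$. If $M\lambda(x_k)\le\sqrt\mu$, then almost surely
\[
\|\nabla f(x_{k+1})\|\le\frac M\sigma\lambda(x_k)^2\le\frac{M}{\sigma\mu}\|\nabla f(x_k)\|^2 .
\]
\end{theorem}
\begin{proof}
For all $j$ we have $\nu_j\le M\|d_j\|\le M\lambda_j/\sqrt\mu\le1$, because $\lambda_j\le\lambda(x_k)$. By Lemma~\ref{lem:tests}(i), every unit step satisfies \eqref{eq:armijo}. The inner loop therefore ends through \eqref{eq:look}, and Lemma~\ref{lem:tests}(ii) applies.
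\end{proof}

We now combine the three phases of the analysis for a low-rank model with a ridge term.

\begin{corollary}\label{cor:total}
Let $f(x)=F(Ax)+\frac\mu2\|x\|^2$, where $F$ is convex, $A$ has rank $n_0$, and $\mu>0$. Let Assumption~\ref{ass} hold with $\eta=0$, let $\kappa=M$, and put $\chi=2+M\sqrt{\Delta(x_0)/\mu}$. For $0<\varepsilon\le\frac14$, Algorithm~\ref{alg} reaches $\|\nabla f(x_k)\|\le\varepsilon\mu/M$ after an expected number of at most
\[
C\big(\Lambda\chi+\log\log(1/\varepsilon)\big)
\]
iterations. The expected total number of Hessian-vector products and gradients is at most
\[
C\Lambda\chi\,(n_0+\log\chi)+Cn\big(\Lambda\log\chi+\log\log(1/\varepsilon)\big).
\]
\end{corollary}
\begin{proof}
Let $y=M\sqrt{\Delta(x)/\mu}$. Strong convexity gives $M\|x-x^*\|\le\sqrt2\,y$, so $\delta(x)\ge\Delta(x)/(2+2y)$ by \eqref{eq:delta}. All but $n_0$ eigenvalues of $H$ equal $\mu$. Hence
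\[
n_{\rm eff}(x)\le n_0+n\min\Big\{1,\frac{2+2y}{y^2}\Big\}\le n_0+\frac{Cn}{1+y}.
\]
Consider a band $b<\Delta(x_k)\le2b$, in which $y$ is constant up to a factor $\sqrt2$. By Theorem~\ref{thm:step} and \eqref{eq:band}, the band contains at most $C\Lambda(1+y)$ iterations in expectation. By Theorem~\ref{thm:level}, the expected sum of their levels is at most
\[
C\Lambda\big[(1+y)(n_0+\log\chi)+n\big].
\]
There are at most $C\log\chi$ bands with $y>\sigma/4$, and the values $1+y$ over these bands sum to at most $C\chi$. This accounts for the terms that contain $\Lambda$.

Now let $y\le\sigma/4$, and put $\omega=M\lambda(x)/\sqrt\mu$. Since $\nu_n\le\omega$, the step $t=\min\{1,1/\omega\}$ along $d_n$ satisfies \eqref{eq:armijo}. Thus $y^2\ge\frac14\min\{\omega^2,\omega\}$, which forces $\omega\le\sigma/2$. From then on, Theorem~\ref{thm:local} gives
\[
\omega_{k+1}\le M\|\nabla f(x_{k+1})\|/\mu\le\omega_k^2/\sigma .
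\]
So $C\log\log(1/\varepsilon)$ further iterations suffice, each at a level at most $n$.
\end{proof}

\subsection{Discussion of the Convergence Results}
For generalized linear models, Theorem~\ref{thm:global} matches the rates of \cite{Doikov,DMN} up to logarithmic factors, with the smoothness constants measured as in (E1) and (E2). No ratio of the fine dimension to the coarse dimension appears. A random step may be long in the Euclidean norm, but Lemma~\ref{lem:twosided} shows that its inner products with the data vectors are small, and only these affect the curvature.

Theorem~\ref{thm:level} describes the transition from cheap steps to Newton-like steps. The method pays for an eigenvalue of the Hessian only when the threshold $M^2\delta(x_k)$ has come down to about its size. In Corollary~\ref{cor:total}, the long first phase is therefore paid for at the rank $n_0$. All remaining oracle calls amount to a polylogarithmic number of full Hessians. Neither $n_0$ nor $\mu$ is given to the algorithm.

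The results have limitations. They concern Gaussian subspaces, and do not cover the coordinate subspaces used in the experiments of \cite{TPV}. The rates are not the accelerated ones, and they involve the radius of the sublevel set. Outside generalized linear models, the factor $\Lambda$ may be as large as in (E3). We have not optimized the constants.

\section{Relation to Newton's Method and to Randomized Subspace Newton}
We first show that the fine level alone can be exponentially slower than the hierarchy. Zigzag failures of Newton's method with a line search are known for specially constructed convex functions \cite{JT,Masc}, and a single poor step on an exponential loss is exhibited in \cite[Section 6]{KSJ}. The following zigzag occurs in ordinary logistic regression.

\begin{proposition}\label{prop:newton}
For every large integer $K$ there are an $\ell_2$-regularized logistic regression problem in $\R^2$ and a point $x_0$ with the following properties. The problem has $O(K)$ observations, of which seven are distinct, and $M=\sqrt2$ and $D=O(\log K)$. Newton's method with exact line search satisfies $\Delta(x_k)\ge\frac12\Delta(x_0)$ for all $k\le K^{1/4}$.
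\end{proposition}
\begin{proof}
Let $\ell(s)=\log(1+e^{-s})$, and put
\[
F(s)=\ell(20s)+20\ell(s)+\ell(-s),\qquad Q=(F')^2/F''.
\]
Direct evaluation gives $F'(1)<0$ and $Q(0)<4<5<Q(1)$. The function $Q$ vanishes at the minimizer $s^*>1$ of $F$. Hence $Q'(s_0)=0$ for some $s_0\in(0,s^*)$. Put $L=10\log K$, $\mu=1/(KQ(s_0)-4L)$, $x_0=(2L,L)$ and
\[
f(u,v)=K\Big[F\Big(\frac{s_0u}{2L}\Big)+\ell(u+v)+\ell(u-v)\Big]+\ell(v)+\ell(-v)+\frac\mu2(u^2+v^2).
\]
For large $K$, this is of the form (E1) with $m=7$ and $M=\sqrt2$. We have $f(x_0)=KF(s_0)+O(L)$. All terms are nonnegative, $F$ is coercive, and $\ell(u+v)+\ell(u-v)\ge|v|-u$. Therefore $D=O(L)$. Comparison with the point $(2Ls^*/s_0,0)$ shows that $\Delta(x_0)=\Theta(K)$.

Let $\Omega=\{|u-2L|\le1,\ \big||v|-L\big|\le1\}$. On $\Omega$, the function $f$ and its first two derivatives agree up to $O(K^{-9})$ with those of
\[
G(u)+|v|+\frac\mu2v^2,\qquad\text{where}\quad G(u)=KF\Big(\frac{s_0u}{2L}\Big)+\frac\mu2u^2 .
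\]
There we have $-G'=\Theta(K/L)$, $G''=\Theta(K/L^2)$ and $G'''=O(K/L^3)$. Because $Q'(s_0)=0$, the function $\Phi=(G')^2/G''$ satisfies
\[
\Phi(u)=1/\mu+4L+O(\gamma),\qquad\text{where}\quad\gamma=K(u-2L)^2+L^2/K .
\]

Consider an iterate $(u,a)$ with $|u-2L|\le\frac12$ and $|a-L|\le\frac12$. The case of a negative second coordinate is symmetric. Since the inverse Hessian has norm $O(K)$, the Newton direction is
\[
d=\big(-G'(u)/G''(u),\ -a-1/\mu\big)+O(K^{-7}).
\]
For $|b-L|\le1$, the second coordinate reaches $-b$ at the step size $t=\mu(a+b)+O(L^2/K^2)$. The first coordinate has then moved by $O(L^2/K)$, so this point lies in $\Omega$. The derivative of $f$ along $d$ at this point is
\[
-\Phi(u)(1-t)+(1+\mu b)(a+1/\mu)+O(L^2/K)=2(a+b-2L)+O(\gamma).
\]
If $\gamma$ is small, this expression changes sign at some $b=2L-a+O(\gamma)$. By strict convexity, the exact line search stops there.

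By induction, for $k\le K^{1/4}$ we obtain
\[
|u_k-2L|=O(kL^2/K),\qquad\gamma=O(L^4K^{-1/2}),\qquad\big||v_k|-L\big|=O(kL^4K^{-1/2}).
\]
All three quantities are $o(1)$, so the induction can proceed. Hence $f(x_k)=f(x_0)-o(K)$.
\end{proof}

On this problem, Theorem~\ref{thm:global}(i) gives $\E\Delta(x_k)\le e^{-\Omega(k/\log K)}\Delta(x_0)$ for Algorithm~\ref{alg}. The gradient is $O(K)$-Lipschitz, so Gradient Descent with the standard step size halves the initial error within $O(\log^2K)$ iterations. Newton's method needs more than $K^{1/4}$ iterations for this. That number is polynomial in the number of observations and exponential in $MD$.

The second example shows why Algorithm~\ref{alg} raises the dimension by one at a time.

\begin{proposition}\label{prop:levels}
Fix $1\le j\le n$, and let
\[
f(x)=K\sum_{l<j}\cosh x_l+(\cosh x_j-x_j)+\sum_{l>j}\big(K^{-3}\cosh x_l-K^{-1}x_l\big).
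\]
Then Assumption~\ref{ass} holds with $m=n$, $M=1$ and $\eta=0$, and $\delta(0)>0.4$. For almost every $Z$ and every level $i\ne j$, the coarse direction at $x=0$ satisfies
\[
f(0)-\min_{t\in\R}f(td_i)=O(K^{-1}\log K)\qquad\text{as }K\to\infty .
\]
\end{proposition}
\begin{proof}
The assumption holds with the unit vectors $a_l=e_l$, and $f(0)-f(e_j)=2-\cosh1>0.4$. Below, constants may depend on $n$ and $Z$. For large $K$, no summand of $f$ can fall by more than $1$ below its value at $0$. Hence $f(h)\le f(0)$ implies $\|h\|_\infty=O(\log K)$.

Let $i<j$. Almost surely, the projection onto the first $j-1$ coordinates is injective on the range of $Z_i$. On this range we therefore have $f(h)-f(0)\ge g^\top h+cK\|h\|^2$, so the decrease is $O(1/K)$.

Let $i>j$. Almost surely, the range of $Z_i$ contains a vector $v$ whose first $j$ coordinates vanish and whose coordinates sum to $1$. Then $\lambda_i^2\ge(g^\top v)^2/(v^\top Hv)\ge cK$. On the other hand,
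\[
\lambda_i^2=-g^\top d_i\le|e_j^\top d_i|+nK^{-1}\|d_i\|_\infty ,
\]
and $|e_j^\top d_i|\le\lambda_i\le\lambda_i^2/2$ for large $K$. So any step $t\ge0$ that does not increase $f$ decreases it by at most $t\lambda_i^2\le2nK^{-1}\|td_i\|_\infty=O(K^{-1}\log K)$. Steps with $t<0$ do not decrease $f$.
\end{proof}

Thus Theorem~\ref{thm:step} fails for every hierarchy that omits a level, even with exact line search. This includes RSN with a Gaussian sketch of fixed size, and hierarchies whose dimensions double. In the example, $n_{\rm eff}(0)=\Theta(j)$ and $\Delta(0)/\delta(0)=O(1)$ for large $K$. The level in Theorem~\ref{thm:level} is therefore necessary in the worst case, up to a constant factor, for the decrease of Theorem~\ref{thm:step}.

\begin{remark}
We do not use the probabilistic quadratic rate for RSN stated in \cite[Theorem 4.10]{TPV}. Its proof applies the Johnson--Lindenstrauss lemma to $\nabla f(x_{k+1})$, which depends on the sketch. For a quadratic $f$, this vector lies in the kernel of the sketch. For strongly convex problems, Gaussian sketches of fixed small size give only linear convergence in general \cite{FPT}. Accordingly, the quadratic phase in Theorem~\ref{thm:local} may use the fine level.
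\end{remark}

\section{Conclusions}
A nested hierarchy of random subspaces globalizes Newton's method without explicit regularization. On logistic and Poisson regression, one algorithm has the global rate of the gradient-regularized Newton method up to a logarithmic factor, works at the effective dimension of the current Hessian, and finishes quadratically. It can need exponentially fewer iterations than Newton's method. Three questions remain open.
\begin{enumerate}
\item Under which incoherence conditions does Theorem~\ref{thm:hierarchy} hold for coordinate subspaces or sparse sketches?
\item Can the accelerated rate of \cite{Ball} be obtained from unregularized coarse steps?
\item Is there an analogue for nonconvex problems, where the climb would also stop at the first indefinite coarse Hessian?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Bach} F. Bach, \emph{Self-concordant analysis for logistic regression}, Electron. J. Stat., 4 (2010), pp. 384--414.
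\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, \emph{Acceleration with a ball optimization oracle}, NeurIPS, 2020.
\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu, \emph{Matrix scaling and balancing via box constrained Newton's method and interior point methods}, FOCS, 2017.
\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney, \emph{Precise expressions for random projections: Low-rank approximation and randomized Newton}, NeurIPS, 2020.
\bibitem{DR} M. Derezi\'nski and E. Rebrova, \emph{Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition}, arXiv:2208.09585, 2022.
\bibitem{Doikov} N. Doikov, \emph{Minimizing quasi-self-concordant functions by gradient regularization of Newton method}, arXiv:2308.14742, 2023.
\bibitem{DMN} N. Doikov, K. Mishchenko, and Y. Nesterov, \emph{Super-universal regularized Newton method}, SIAM J. Optim., 34 (2024), pp. 27--56.
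\bibitem{FPT} T. Fuji, P.-L. Poirion, and A. Takeda, \emph{Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization}, arXiv:2209.04170, 2022.
\bibitem{RSN} R. M. Gower, D. Kovalev, F. Lieder, and P. Richt\'arik, \emph{RSN: Randomized subspace Newton}, NeurIPS, 2019.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{SSCN} F. Hanzely, N. Doikov, P. Richt\'arik, and Y. Nesterov, \emph{Stochastic subspace cubic Newton method}, ICML, 2020.
\bibitem{Hanzely} S. Hanzely, \emph{Sketch-and-project meets Newton method: Global $O(k^{-2})$ convergence with low-rank updates}, arXiv:2305.13082, 2023.
\bibitem{HKP} C. P. Ho, M. Ko\v{c}vara, and P. Parpas, \emph{Newton-type multilevel optimization method}, Optim. Methods Softw., 37 (2022), pp. 45--78.
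\bibitem{JT} F. Jarre and Ph. L. Toint, \emph{Simple examples for the failure of Newton's method with line search for strictly convex minimization}, Math. Program., 158 (2016), pp. 23--34.
\bibitem{KSJ} S. P. Karimireddy, S. U. Stich, and M. Jaggi, \emph{Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients}, arXiv:1806.00413, 2018.
\bibitem{LWP} J. Lacotte, Y. Wang, and M. Pilanci, \emph{Adaptive Newton sketch: Linear-time optimization with quadratic convergence and effective Hessian dimensionality}, ICML, 2021.
\bibitem{LeJeune} D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, \emph{Asymptotics of the sketched pseudoinverse}, arXiv:2211.03751, 2022.
\bibitem{MBR} U. Marteau-Ferey, F. Bach, and A. Rudi, \emph{Globally convergent Newton methods for ill-conditioned generalized self-concordant losses}, NeurIPS, 2019.
\bibitem{Masc} W. F. Mascarenhas, \emph{On the divergence of line search methods}, Comput. Appl. Math., 26 (2007), pp. 129--169.
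\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski, and A. Krause, \emph{Convergence analysis of block coordinate algorithms with determinantal sampling}, AISTATS, 2020.
\bibitem{Steihaug} T. Steihaug, \emph{The conjugate gradient method and trust regions in large scale optimization}, SIAM J. Numer. Anal., 20 (1983), pp. 626--637.
\bibitem{TP} N. Tsipinakis and P. Parpas, \emph{Multilevel regularized Newton methods with fast convergence rates}, arXiv:2407.10597, 2024.
\bibitem{TPV} N. Tsipinakis, P. Parpas, and M. Voigt, \emph{Adaptive multilevel Newton: A quadratically convergent optimization method}, arXiv:2510.24967, 2025.
\bibitem{TV} N. Tsipinakis and M. Voigt, \emph{Global $O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods}, arXiv:2610.35195, 2026.
\end{thebibliography}

\end{document}
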